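# On the Limits of Exact Methods for Bicluster Editing and Manufacturing Cell Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance of the Bicluster Graph Editing Problem (BGEP) or of the Manufacturing Cell Formation Problem (MCFP) with $h$ machines and $n$ products can be solved by trying all $B_h=h^{(1-o(1))h}$ partitions of the machines, where $B_h$ is the Bell number. We ask how much can be gained over this enumeration, and prove three unconditional results.

1. For every $\varepsilon>0$, once $n$ exceeds a suitable polynomial in $h$, every extended formulation of the bicluster polytope has at least $B_h(1+\varepsilon)^{-h}$ inequalities for large $h$. A formulation with $(h+1)nB_h$ inequalities exists.
2. For polynomially large $n$, at least $h^{(1-\varepsilon)h}$ inequalities are still needed if the constraints, fixed before the instance is known, only have to give the correct editing optimum or the correct grouping efficacy.
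3. Without cell size restrictions, an $O(h^{ch})$ algorithm with $c<1$ exists for either problem if and only if MAX-SAT with $\nu$ variables and clauses of arbitrary width has an $O(2^{c'\nu})$ algorithm with $c'<1$. Here instances have at most $2^{h^{\delta}}$ products and $2^{\nu^{\delta'}}$ clauses, respectively, for some $\delta,\delta'>0$.

## 1. Introduction

The input of both problems is a nonzero binary matrix with $h$ rows (machines), $n$ columns (products) and $m$ ones, also viewed as a bipartite graph. A *solution* is a binary matrix $y$ of the same dimensions whose graph is a disjoint union of bicliques, called *biclusters* or *cells*. Isolated vertices are allowed. Let $d(y)$ be the sum of $1-y_{ij}$ over the ones of the input, and let $a(y)$ be the sum of $y_{ij}$ over its zeros. The BGEP minimizes the number of edits $a+d$. The MCFP maximizes the *grouping efficacy*
$$\mu(y)=\frac{m-d(y)}{m+a(y)}.$$
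In the *restricted* version of either problem, every cell must contain at least two machines and two products.

Amit [1] proved that the BGEP is NP-hard and gave an integer programming model. Pinheiro et al. [17] observed that the two problems share their solution space. They used one system of inequalities, independent of the input matrix, in a Branch-and-Cut method for the BGEP and in a linear-fractional model for the MCFP. Bychkov and Batsyn [5] later proposed another exact model, and Batsyn et al. [3] proved that the MCFP is NP-complete. Lafond [16] reviews the algorithms parameterized by the number of edits.

Most benchmark instances in [17] have fewer machines than products, and both problems become easy once the machines are partitioned. This suggests measuring exact methods in terms of $h$. For many partition problems, dynamic programming over subsets reduces the Bell number to $3^h$. One may hope that a better formulation or algorithm does the same here.

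The earlier lower bounds known to us do not exclude this. Embedding a correlation polytope [11, 13] with one binary variable per machine gives only $2^{\Omega(h)}$ inequalities. Drange et al. [10], for inputs that need not be bipartite, rule out subexponential time under the Exponential Time Hypothesis. That bound is also single-exponential. Moreover, the hypothesis can no longer be taken for granted: Firbas and Sorge [12] report a subexponential algorithm for Cluster Editing (see also [15]). None of our theorems assumes a complexity hypothesis.

The paper is organized as follows. Section 2 determines the size of a smallest formulation of the bicluster polytope up to a factor $(1+\varepsilon)^h$, for polynomially large $n$ (Theorem 3). Section 3 constructs instances that encode almost $h\log h$ bits in the partition of the machines. They give the bound $h^{(1-\varepsilon)h}$ for instance-independent models that are only required to solve the BGEP or the MCFP (Theorem 5). Section 4 proves the equivalence with MAX-SAT stated in the abstract (Theorems 6 and 7). Section 5 concludes. Throughout, $\log$ has base 2, and $[\cdot]$ is the indicator of a condition.

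## 2. Linear Formulations for the BGEP

A *formulation* of a set $R\subseteq\mathbb R^{h\times n}$ is a system of linear equations and inequalities, in $y$ and any auxiliary variables, whose projection on $y$ is $R$. Its *size* is the number of inequalities. The *bicluster polytope* $P_{h,n}$ is the convex hull of all solutions.

### 2.1. Enumerating the Machine Partitions

We identify a product with the set $S$ of machines that it requires. A solution is described by a partition $\pi$ of the machines and, for each product, a choice of $C\in\pi\cup\{\emptyset\}$. For $0\le\lambda\le1$, the *gain* of this choice is
$$g_\lambda(S,C)=|S\cap C|-\lambda\,|C\setminus S|.$$
The gains add up to $m-d-\lambda a$. Without size restrictions, the best total gain for $\pi$ is therefore
$$\Gamma_\lambda(\pi)=\sum_{S}\ \max_{C\in\pi\cup\{\emptyset\}}g_\lambda(S,C),$$
and every summand lies in $[0,h]$ (compare [10, Lemma 7]).

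The BGEP maximizes the total gain for $\lambda=1$. For the MCFP we use the identity behind Dinkelbach's method [9]:
$$(m-d-\lambda a)-\lambda m=(m+a)(\mu-\lambda).\tag{1}$$
If $\mu^*$ is the optimal efficacy, then by (1) the optimal solutions are exactly those of maximum total gain for $\lambda=\mu^*$. Also, $\mu^*$ is the largest fraction $\lambda\in[0,1]$ with denominator at most $hn$ for which the maximum total gain is at least $\lambda m$.

**Lemma 1.** *Both versions of the BGEP and of the MCFP can be solved in time $B_h(hn)^{O(1)}$. In both versions, the convex hull of the feasible solutions has a formulation of size at most $(h+1)nB_h$.*

*Proof.* For fixed $\pi$ and $\lambda$, assigning the products is a transportation problem. In the restricted version, all blocks must have at least two machines, the choice $\emptyset$ is forbidden, and each block demands two products. Trying all $\pi$ and all candidates $\lambda$ gives the algorithm.

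Each transportation polytope is integral and has at most $(h+1)n$ inequalities. Balas's formulation [2] of the convex hull of their images gives the second claim. ∎

### 2.2. A Counting Lemma

Let $\Sigma$ be a finite alphabet. For $z\in\Sigma^N$ and a tuple $A=(A_1,\dots,A_N)$ of subsets of $\Sigma$, put
$$u(z,A)=|\{v: z_v\notin A_v\}|.$$
The matrix $(u-1)^2$ is a lopsided form of the unique disjointness matrix. Sinha [19] bounds related matrices, even approximately, but loses a constant factor in the exponent. We need the exact exponent, and obtain it by extending the induction of Kaibel and Weltge [13].

**Lemma 2.** *Let $Z\subseteq\Sigma^N$. Let $R$ have a formulation of size $s$ and contain points $y(z)$, $z\in Z$. Suppose that for every $A$ there is an affine function $\varphi_A$, nonnegative on $R$, with*
$$\varphi_A(y(z))=(u(z,A)-1)^2\qquad\text{for all }z\in Z.$$
*Then $s+1\ge |Z|/2^N$.*

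*Proof.* Let $K=|\Sigma|$. Call a set $X\times Y$ of pairs $(z,A)$ *clean* if it contains no pair with $u=1$.

The first step is due to Yannakakis [21]. By Farkas's lemma, each $\varphi_A$ is a nonnegative combination of the $s$ slacks of the formulation and the constant 1. Fixing a lift of each $y(z)$ writes the matrix $(\varphi_A(y(z)))$ as a sum of $s+1$ nonnegative matrices of rank at most one. Their supports are clean, and they cover all $|Z|\,2^{(K-1)N}$ pairs with $z\in Z$ and $u=0$.

It remains to show that a clean set contains at most $2^{KN}$ pairs with $u=0$. This is clear for $N=0$. For $N\ge1$ and $T\subseteq\Sigma$, define on the first $N-1$ coordinates
$$X_T=\{z':(z',c)\in X\text{ for some }c\in T\},\qquad Y_T=\{A':(A',D)\in Y\text{ for some }D\supseteq T\}.$$
Each $X_T\times Y_T$ is clean, because a last coordinate with $c\in T\subseteq D$ does not change $u$.

Fix $(z',A')$ with $u(z',A')=0$, and let
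$$P=\{c:(z',c)\in X\},\qquad\mathcal D=\{D:(A',D)\in Y\}.$$
This pair has $|P||\mathcal D|$ extensions in $X\times Y$. Since $X\times Y$ is clean, $P\subseteq D$ for all $D\in\mathcal D$. Hence the map
$$(c,D)\mapsto T=(D\setminus P)\cup\{c\}$$
is injective on $P\times\mathcal D$. Each image satisfies $c\in T\subseteq D$, so $(z',A')$ lies in at least $|P||\mathcal D|$ of the sets $X_T\times Y_T$.

Summing over $(z',A')$ and applying the induction hypothesis to the $2^K$ sets $X_T\times Y_T$ gives the bound $2^K\cdot2^{K(N-1)}$. ∎

### 2.3. Lower Bound for the Bicluster Polytope

**Theorem 3.** *Fix an integer $L\ge1$. If $n\ge h^{2L+2}$, every formulation of $P_{h,n}$ has size at least*
$$B_h\,(2eL)^{-h/L}\,2^{-o(h)}.$$
*In particular, if $h^{\omega(1)}\le n\le 2^{o(h)}$, the minimum size is $B_h\,2^{\pm o(h)}$.*

Since $(2eL)^{1/L}\to1$, this gives the first result in the abstract.

*Proof.* Let $k=\lceil(\ln h)/L\rceil$ and $q=\lfloor (h-1)/(kL+1)\rfloor$. Among the machines, choose $q+1$ *anchors* $0,1,\dots,q$ and $k$ disjoint *layers* of $qL$ *items* each.

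Let $Z$ consist of all families $z=(z_{i\ell})_{1\le i\le q,\,1\le \ell\le k}$ in which $z_{1\ell},\dots,z_{q\ell}$ partition layer $\ell$ into sets of size $L$. Such a family has $N=qk\le h/L$ coordinates. We construct a face of $P_{h,n}$ on which every function of two coordinates of $z$ is linear in $y$.

**Products.** Each anchor $i$ has a product $p_i$, and we write $e_{xi}=y_{x,p_i}$ for an item $x$. There is also one product for each *test* in the table below. A test has two anchors, a weight vector $\omega$ on the items and a threshold $\theta$. In the table, $i\ne i'$ are nonzero anchors, and $C,C'$ are $L$-subsets of layers $\ell,\ell'$.

| Event tested | Anchors | $\omega$ | $\theta$ |
|---|---|---|---|
| the cell of $i$ meets layer $\ell$ exactly in $C$ | $(i,0)$ | $1$ on $C$, $-1$ on the rest of layer $\ell$, $0$ elsewhere | $L$ |
| the cell of $i$ contains $C\cup C'$, where $\ell\ne\ell'$ | $(i,0)$ | $\mathbf 1_C+\mathbf 1_{C'}$ | $2L$ |
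| the cells of $i,i'$ contain $C,C'$, respectively | $(i,i')$ | $\mathbf 1_C-\mathbf 1_{C'}$ | $2L$ |

For large $h$, this uses at most $q+1+qh^L+(qh^L)^2\le h^{2L+2}$ products.

**First faces.** Fix $y_{i,p_i}=1$ for every anchor $i$. Fix to zero the entries between:

- $p_i$ and the anchors other than $i$;
- $p_0$ and the items;
- a test and the anchors other than its own two.

Also fix to zero all entries of unused machines and products. At every vertex of this face the anchors lie in distinct cells. Thus $\sum_i e_{xi}\le1$ is valid for each item $x$, and $y_{ij}+y_{i'j}\le1$ is valid for each test $j$ with anchors $(i,i')$.

Pass to the face where these inequalities are tight. At its vertices, each item is in the cell of a nonzero anchor, recorded by $e_{xi}$, and each test is in the cell of one of its two anchors.

**Linearization.** The *score* of a test $j$ with anchors $(i,i')$, where now $i'$ may be 0, is $\sum_x\omega_x(e_{xi}-e_{xi'})$. In all three cases it is an integer at most $\theta$, and it equals $\theta$ exactly when the event occurs. Define the linear function
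$$\psi_j(y)=\sum_x\omega_x(y_{xj}-e_{xi'})-(\theta-1)y_{ij}.$$
It equals 0 if $j$ is in the cell of $i'$, and it equals the score minus $\theta-1$ if $j$ is in the cell of $i$. So $\psi_j$ is at most the indicator of the event. Equality holds if $j$ is placed with $i$ precisely when the event occurs.

For fixed $(i,\ell)$, the events in the first row of the table are mutually exclusive, so their functions $\psi_j$ sum to at most 1. Make all these inequalities tight. Every remaining vertex then determines some $z\in Z$.

For each pair of distinct coordinates of $z$, the corresponding events in the second or third row are now mutually exclusive as well. Make their sums equal to 1, and call the resulting face $R$.

At every vertex of $R$, each $\psi_j$ equals the indicator of its event. Every $z\in Z$ arises from a vertex $y(z)$ of $R$, obtained by placing the tests as described. Now $(u(z,A)-1)^2$ is a sum of functions of at most two coordinates of $z$. It therefore agrees on the vertices of $R$ with an affine function of $y$, which is nonnegative on $R$. Passing to a face only adds equations, so Lemma 2 gives $s+1\ge|Z|/2^N$ for every formulation of $P_{h,n}$ of size $s$.

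**Counting.** From $(qL)!\ge(qL/e)^{qL}$ and $L!\le eL(L/e)^L$ we obtain
$$\frac{|Z|}{2^N}=2^{-qk}\left(\frac{(qL)!}{(L!)^q}\right)^{k}\ge q^{qkL}(2eL)^{-h/L}.$$
Here $q=(1+o(1))h/\ln h$ and $qkL=h-q-O(\log h)$. Hence
$$qkL\ln q=h\,(\ln h-\ln\ln h-1+o(1)).$$
The same expansion holds for $\ln B_h$ [7], which proves the lower bound. The last assertion follows by applying the bound for every fixed $L$, together with Lemma 1. ∎

## 3. Application to Manufacturing Cell Formation

Theorem 3 concerns a complete description of the polytope. A model for the BGEP or the MCFP needs less, since it only has to be correct for objectives that come from binary matrices. We show that this does not improve the exponent.

### 3.1. A Family of Hard Instances

A *term of width $w$* on $\Sigma^N$ is a function $\prod_{v\in I}f_v(z_v)$ with $|I|=w$ and $f_v:\Sigma\to\{0,1\}$. Constant factors are allowed, so narrower terms are included.

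The construction uses polynomials over finite fields to obtain small intersections, as in Kautz and Singleton [14]. Fixing in advance how often each value occurs is a device of Cygan et al. [6]. Large blocks of ones were used to raise the efficacy in [3].

**Lemma 4.** *Fix an integer $r\ge4$. Let $h$ be sufficiently large, $1\le w\le h^{1/(2r)}$, $M\ge1$ and $n\ge Mh^{5r^2w^2}$. There are an integer $N$ with $w\le N\le h$, an alphabet $\Sigma$ whose size $K$ is a power of two with*
$$K^N\ge h^{(1-3/r)h},$$
*and a partition of $\Sigma^N$ into at most $4^h$ classes with the following property.*

*Each class $Z$ has $h\times n$ solutions $y(z)$, $z\in Z$, all of whose cells are at least $2\times2$. For every sum $\Phi$ of $M$ terms of width $w$, there is an $h\times n$ instance such that:*

*(i) $a(y(z))=(K-1)^w\big(MK^w+\Phi(z)\big)$, and $d(y(z))-a(y(z))$ does not depend on $z\in Z$;*

*(ii) the BGEP and the MCFP, restricted or not, each have an optimal solution of the form $y(z)$ with $z\in Z$.*

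Note that the solutions $y(z)$ do not depend on $\Phi$.

*Proof.* **Parameters.** Put
$$t=r^2w,\qquad N=\Big\lfloor \frac h{t+1}\Big\rfloor-3,\qquad p=\Big\lceil\frac{\log N}{r}\Big\rceil,\qquad b=\lfloor\log N\rfloor-p.$$
For large $h$ we have $t\le2^p\le2^b$.

Let $\Sigma\subseteq\mathbb F_{2^b}^{\,t}$ consist of the evaluations, at $t$ fixed distinct points, of the polynomials of degree less than $t-rw$. Then $K=2^{b(t-rw)}\le h^t$, and distinct words of $\Sigma$ agree in fewer than $t-rw$ positions. Moreover,
$$N\log K\ge\Big(1-\frac1{r^2}\Big)\Big(1-\frac1r\Big)^2\Big(1-\frac1{2r}\Big)(1-o(1))\,h\log h\ge\Big(1-\frac3r\Big)h\log h .$$

Identify the $N$ coordinates $v$ with distinct polynomials of degree less than $r$ over $\mathbb F_{2^p}$. Write $v(1),\dots,v(t)$ for their values at $t$ fixed distinct points. Two distinct coordinates agree in fewer than $r$ of these values.

A *type* is an element of $\mathbb F_{2^p}\times\mathbb F_{2^b}$, so there are at most $N$ types. The *profile* of $z\in\Sigma^N$ lists, for each $\ell\le t$, the multiset of the $N$ types $(v(\ell),z_{v,\ell})$. There are at most $\binom{2N-1}{N}^t\le4^h$ lists of $t$ such multisets. The classes are the nonempty sets of words with a common profile. Fix a class $Z$.

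**Machines.** There is one *anchor* for each coordinate $v$. For each $\ell\le t$ there is a layer of $N$ *tokens*, labelled with the types in the $\ell$-th multiset of the profile. The other machines form three sets $F_0,F_1,F_2$ with $|F_0|=t$, $|F_1|=t+1$ and $|F_2|\ge2$. Fix $f\in F_1$.

A set is *allowed* if, for some $v$ and some $c\in\Sigma$, it consists of anchor $v$ and one token of type $(v(\ell),c_\ell)$ from each layer $\ell$. We call $c$ its *value*. A partition is *regular* if its blocks are $F_0,F_1,F_2$ and $N$ allowed sets. The values of these sets form a word of $Z$, and every word of $Z$ arises in this way.

For a set $I$ of $w$ anchors and $c=(c_v)_{v\in I}\in\Sigma^I$, let $S(I,c)$ consist of $I$ and, in each layer $\ell$, all tokens whose type is $(v(\ell),c_{v,\ell})$ for some $v\in I$. In a regular partition with word $z$,
$$\text{the block of }v\text{ is contained in }S(I,c)\iff v\in I\text{ and }z_v=c_v.\tag{2}$$
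The implication from right to left is immediate. Conversely, containment forces $v\in I$. In at least $t-rw$ layers, $v(\ell)$ differs from $v'(\ell)$ for all other $v'\in I$. In these layers, containment gives $z_{v,\ell}=c_{v,\ell}$. Hence $z_v=c_v$.

**Products.** There are three kinds.

1. For each pair $(I,c)$ there are $2MK^w$ *slots*. A slot is either *off*, with machine set $S(I,c)\cup F_1$, or *on*, with machine set $S(I,c)\cup(F_1\setminus\{f\})$. Let $n_1$ be the number of slots.
2. For each allowed set $T$ there are $3hn_1$ copies of $F_0\cup T$. Let $n_2$ be their total number.
3. Each of $F_0,F_1,F_2$ has $3h(n_1+n_2)$ copies.

Since $n_1\le Mh^{3tw}$ and there are at most $h^{t+1}$ allowed sets, the total is at most $40h^{t+3}n_1\le Mh^{5tw}\le n$. Add copies of $F_2$ to reach exactly $n$. Only the choice of which slots are on will depend on $\Phi$.

**The solutions $y(z)$.** Choose a regular partition with word $z$, and assign the products as follows.

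- Copies of $F_i$ go to $F_i$.
- Copies of $F_0\cup T$ go to $T$ if $T$ is a block, and to $F_0$ otherwise.
- The slots of $(I,c)$ go to a block contained in $S(I,c)$ if there is one, and to $F_1$ otherwise.

All cells are at least $2\times2$. Every slot is in a cell with $t+1$ machines, and exactly $N$ allowed sets are blocks. So the number $m-d+a$ of ones in $y(z)$ does not depend on $z$, and neither does $d-a$.

**Proof of (i).** For $f_v:\Sigma\to\{0,1\}$, put
$$\alpha_v(c)=\sum_{c'\in\Sigma}f_v(c')-(K-1)f_v(c).$$
Then $|\alpha_v(c)|\le K$ and $\sum_{c\ne z_v}\alpha_v(c)=(K-1)f_v(z_v)$.

For each term $\prod_{v\in I}f_v$ of $\Phi$ and each $c\in\Sigma^I$, turn on $K^w+\prod_{v\in I}\alpha_v(c_v)$ further slots of $(I,c)$. This number lies between 0 and $2K^w$, so there are enough slots.

An addition occurs in $y(z)$ only when a slot that is on goes to $F_1$, and each such slot causes exactly one. By (2), this happens when $c_v\ne z_v$ for all $v\in I$. The term therefore contributes
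$$\sum_{c:\ c_v\ne z_v\ \forall v\in I}\Big(K^w+\prod_{v\in I}\alpha_v(c_v)\Big)=(K-1)^w\Big(K^w+\prod_{v\in I}f_v(z_v)\Big)$$
additions. Summing over the terms proves (i).

**Proof of (ii).** Let $3/4\le\lambda\le1$. We first show that every partition $\pi$ maximizing $\Gamma_\lambda$ is regular.

*Case 1: some $F_i$ is not a block of $\pi$.* A regular partition gives every product of the third kind its largest possible gain. Under $\pi$, each copy of $F_i$ loses at least $\lambda$. The total loss exceeds $h(n_1+n_2)$, which bounds the whole gain of the first two kinds. So $\pi$ is not a maximizer.

*Case 2: all $F_i$ are blocks, but $\pi$ is not regular.* The product $F_0\cup T$ obtains gain $t$ from $F_0$. It obtains more from a block $C$ only if $T\subseteq C$ and $|C\setminus T|\le1$.

Sum these excesses over all allowed $T$, counting one copy of each. An allowed block contributes 1. Any other block with a positive contribution has $t+2$ machines, contains an anchor, and contains at most two allowed sets. It contributes at most $2(1-\lambda)\le1/2$.

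At most $N$ blocks contain an anchor, and fewer than $N$ are allowed. The total excess is thus at most $N-1/2$, against $N$ for a regular partition. The second kind loses at least $3hn_1/2$, which exceeds the whole gain of the slots. Again $\pi$ is not a maximizer.

Now let $\pi$ be regular, with word $z$. For a slot of $(I,c)$:

- an allowed block gives gain $t+1$ if it lies in $S(I,c)$, and at most $t-\lambda$ otherwise;
- $F_1$ gives $t+1$ if the slot is off, and $t-\lambda$ if it is on;
- the other choices give no positive gain.

So the assignment rule defining $y(z)$ is optimal for every slot, as it is for the other two kinds. By (2), the resulting gain depends only on $z$. Hence some $y(z)$ maximizes the total gain.

Taking $\lambda=1$ settles the BGEP. For the MCFP, each $y(z)$ has $a+d\le h(n_1+n_2)\le m/4$. Thus $\mu^*\ge1-(a+d)/m\ge3/4$, and we may take $\lambda=\mu^*$. Finally, the solutions $y(z)$ are feasible for the restricted versions, so the optima of those versions are the same. ∎

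### 3.2. Exact Linear and Linear-Fractional Models

Let $\Pi$ be the BGEP or the MCFP, restricted or not. An *exact model* of $\Pi$ for dimensions $h\times n$ is a formulation of a set $R\subseteq[0,1]^{h\times n}$ such that:

- $R$ contains all feasible solutions;
- for every $h\times n$ instance, optimizing the objective of $\Pi$ over $R$ gives the optimal value.

The constraints may depend on $h$ and $n$, but not on the matrix. The relaxations of the editing model and of the linear-fractional model in [17] have this form, although they are not exact. The next theorem bounds the cost of making them exact with valid inequalities and auxiliary variables.

**Theorem 5.** *For every $\varepsilon>0$ there is a constant $\kappa$ such that, for large $h$ and all $n\ge h^\kappa$, every exact model of $\Pi$ has size at least $h^{(1-\varepsilon)h}$.*

*Proof.* Choose $r\ge4$ with $3/r<\varepsilon$, and put $\kappa=20r^2+2$. Apply Lemma 4 with $w=2$ and $M=h^2$. Let $Z$ be a largest class, so that $|Z|\ge K^N/4^h$.

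Given $A$, write $u_v=[z_v\notin A_v]$ and define
$$\Phi_A(z)=\sum_v(1-u_v)+\sum_{v\ne v'}u_vu_{v'}=(u(z,A)-1)^2+N-1,$$
where the second sum is over ordered pairs. This is a sum of $N^2$ terms of width 2. Add zero terms to reach $M$, and consider the corresponding instance. Let $y(z^*)$ be an optimal solution given by Lemma 4(ii).

Put $\lambda=1$ for the BGEP and $\lambda=\mu^*$ for the MCFP. By exactness, and by (1) in the second case, the affine function $\chi=d+\lambda a$ attains its minimum over $R$ at $y(z^*)$. Hence
$$\varphi_A(y)=\frac{\chi(y)-\chi(y(z^*))}{(1+\lambda)(K-1)^2}+(u(z^*,A)-1)^2$$
is nonnegative on $R$. By Lemma 4(i), $\varphi_A(y(z))=(u(z,A)-1)^2$ for all $z\in Z$.

Lemma 2 now shows that the size $s$ satisfies
$$s+1\ge|Z|/2^N\ge h^{(1-3/r)h}\,8^{-h},$$
which proves the theorem. ∎

By Lemma 1, the exponent is best possible whenever $n\le h^{o(h)}$.

## 4. Exact Algorithms

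We now allow arbitrary algorithms, including those that branch or use instance-dependent cuts. To *solve* a problem means to compute its optimal value.

MAX-SAT asks for the largest number of clauses that can be satisfied simultaneously. Clauses may be repeated and may have any width. We know of no algorithm for it that runs in time $O(2^{c\nu})$, with $c<1$, on formulas with $\nu$ variables and up to $2^{\nu^\delta}$ clauses. The theorems below do not assume that none exists.

### 4.1. From Cell Formation to MAX-SAT

**Theorem 6.** *Let $\Pi$ be the BGEP or the MCFP, restricted or not, and let $c,\delta>0$. Suppose that $\Pi$ can be solved in time $O(h^{ch})$ when $n\le2^{h^\delta}$. Then for every $c'>c$ there is $\delta'>0$ such that MAX-SAT with $\nu$ variables and at most $2^{\nu^{\delta'}}$ clauses can be solved in time $O(2^{c'\nu})$.*

*Proof.* Choose $r\ge4$ with $c/(1-3/r)<c'$. Put $\delta'=\min\{\delta,1/r\}/5$ and $w=\lceil\nu^{2\delta'}\rceil$. Consider a formula with $M\le2^{\nu^{\delta'}}$ clauses. We may assume that no variable occurs twice in a clause.

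We first reduce the width, following Schuler [18]. A *step* selects a clause with more than $w$ unassigned literals and makes the first $w$ of them false. There are at most $(M+1)^{\nu/w}=2^{o(\nu)}$ sequences of steps. For each sequence, replace every clause already satisfied by the constant true, and truncate every other clause to its first $w$ unassigned literals (or all of them, if there are fewer).

This never increases the optimum. To see that some sequence preserves it, fix an optimal assignment and take steps consistent with it for as long as possible. At the end, every clause with more than $w$ unassigned literals has a true literal among the first $w$. So truncation loses no satisfied clause. It therefore suffices to solve $2^{o(\nu)}$ formulas of width at most $w$.

Let $h$ be the least integer with $(1-3/r)h\log h\ge\nu$, and put $n=Mh^{5r^2w^2}$. For large $\nu$ we have $w\le h^{1/(2r)}$ and $n\le2^{h^\delta}$. Apply Lemma 4.

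Since $N\log K\ge\nu$, we can distribute the variables among the $N$ coordinates, at most $\log K$ to each. The indicator that a clause is false is then a term of width $w$. So the number of false clauses is a sum $\Phi$ of $M$ such terms.

Enumerate the at most $4^h$ candidate profiles. A candidate belongs to a class exactly when its anchors and tokens can be partitioned into allowed sets. Dynamic programming over subsets decides this in time $2^{O(h)}$.

For each class $Z$, build the instance of Lemma 4, also in time $2^{O(h)}$, and solve it. By part (i), the number of edits of $y(z)$ is a known strictly increasing function of $\Phi(z)$, and its efficacy is a known strictly decreasing one. By part (ii), the optimal value determines $\min_Z\Phi$. The total time is
$$2^{o(\nu)}\,2^{O(h)}\,h^{ch}=2^{(c/(1-3/r)+o(1))\nu}.\qquad∎$$

### 4.2. From MAX-SAT to Cell Formation

We use the isolation lemma of Valiant and Vazirani [20], in its version with pairwise independent hash functions. It provides a list $\mathcal R$ of $h^{O(1)}$ subsets of $\{1,\dots,h\}$, computable in polynomial time, such that every nonempty subset of $\{1,\dots,h\}$ meets an $\Omega(1/\log h)$ fraction of them in exactly one element. Its use to represent a disjunction by a polynomial of low degree goes back to [4].

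**Theorem 7.** *Let $0<c<1$ and $0<\delta\le1$. Suppose that MAX-SAT with $\nu$ variables and at most $2^{\nu^\delta}$ clauses can be solved in time $O(2^{c\nu})$. Then, for every $c'>\max\{c,\,1-\delta/6\}$, the unrestricted BGEP and MCFP can be solved in time $O(h^{c'h})$ when $n\le2^{h^{\delta/3}}$.*

*Proof.* Put $\eta=\delta/3$. By Section 2.1, it suffices to compute $\max_\pi\Gamma_\lambda(\pi)$ for each fraction $\lambda\in[0,1]$ with denominator at most $hn$. Multiply all gains by this denominator. The best gain of each product is then an integer between 0 and $H=h^2n$.

**Large blocks.** Call a block *large* if it has more than $h^\eta$ machines. There are at most $h^{1-\eta}$ large blocks. Enumerate them, together with the sizes of the remaining blocks. If $k$ machines remain, there are at most $4^hh^{(1-\eta)(h-k)}$ choices.

When $k\le h/2$, enumerate the remaining blocks as well. These cases take total time $2^{O(h)}h^{(1-\eta/2)h}$.

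**Small blocks.** When $k>h/2$, describe the remaining blocks by a list of $k$ machine names, cut according to the chosen sizes. This uses $\nu=k\lceil\log h\rceil$ Boolean variables. Let $V$ count the positions that do not name a remaining machine, plus the pairs of positions with equal names. The list describes a partition exactly when $V=0$.

Number all blocks by indices $i\le h$. For a product $S$ and $1\le g\le H$, let $x_{S,g,i}$ indicate that block $i$ gives $S$ a scaled gain of at least $g$. Set it to zero if block $i$ does not exist or contains an invalid or repeated name. This function depends on at most $D=h^\eta\lceil\log h\rceil$ variables. When $V=0$, the scaled value of $\Gamma_\lambda$ is $\sum_{S,g}\max_i x_{S,g,i}$.

For $R_1,\dots,R_J\in\mathcal R$, define
$$\Psi=\sum_{S,g}\Bigg(1-\prod_{j=1}^J\Big(1-\sum_{i\in R_j}x_{S,g,i}\Big)^2\Bigg)-(nH+1)V.$$
Each summand is at most $\max_ix_{S,g,i}$. Equality holds if the set $\{i:x_{S,g,i}=1\}$ is empty or meets some $R_j$ in exactly one element. Thus $\Psi<0$ on invalid lists, and $\Psi$ never exceeds the scaled optimum.

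An optimal partition gives at most $nH$ such sets. By the isolation lemma and a union bound, some tuple of length $J=O(\log h\cdot\log(nH))=O(h^\eta\log h)$ gives equality in all summands. We enumerate all $h^{O(J)}=2^{o(h)}$ tuples and maximize $\Psi$ for each. The largest value found, including the cases $k\le h/2$, is the scaled optimum.

**Conversion to clauses.** Expand $\Psi$ as a multilinear polynomial. Its coefficients are integers, and their absolute values sum to $2^{O(JD)}=2^{O(h^{2\eta}\log^2h)}$. The expansion takes time of the same form.

The negative of a conjunction of literals equals the indicator of a clause minus 1. A positive monomial reduces to this case through
$$\xi_1\cdots\xi_\ell=1-\sum_{i=1}^{\ell}\xi_1\cdots\xi_{i-1}(1-\xi_i).$$
Up to a known additive constant, $\Psi$ therefore counts the satisfied clauses of a formula with $2^{O(h^{2\eta}\log^2h)}\le2^{\nu^\delta}$ clauses. The assumed algorithm maximizes it in time $2^{O(h)}h^{ck}$.

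For each $k>h/2$, the total time is $2^{O(h)}h^{(1-\eta)(h-k)+ck}$. Together with the cases $k\le h/2$, this is $O(h^{c'h})$. ∎

## 5. Conclusions

When the number of products is a sufficiently large polynomial in the number of machines, the formulation that lists all machine partitions is close to the smallest possible. For the bicluster polytope it is optimal up to a factor $(1+\varepsilon)^h$. For instance-independent exact models of the BGEP and the MCFP, with or without the $2\times2$ restriction, its exponent is optimal.

For general algorithms we prove an equivalence rather than a lower bound. Within the size ranges of Section 4, improving the exponent for either unrestricted problem is equivalent to improving exhaustive search for MAX-SAT by an exponential factor. For the restricted problems we prove only that such an improvement transfers to MAX-SAT.

These results are asymptotic, and our instances have far more products than the usual benchmarks. Some condition on $n$ is necessary, because dynamic programming over vertex subsets gives algorithms and formulations of size $2^{O(h+n)}$. It remains open how many products, between order $h\log h$ and $h^4$, force formulations of the bicluster polytope to have size $h^{(1-o(1))h}$.
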